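# Sharp worst-case bounds for empirical-likelihood model selection with weighted estimating equations under dropout

Claude

*Autonomous unpublished manuscript*

**Summary.** The criteria JEAIC and JEBIC of Chen et al. (2019) select mean and correlation structures by evaluating an empirical likelihood at weighted GEE (WGEE) estimates. We find their exact asymptotic worst case when choosing between two linear mean models that differ by one covariate. We assume that the logistic dropout model is correct, that a true correlation structure is a candidate, and that each subject's odds of dropping out are at most $\nu$. The sample size that JEBIC needs to detect the covariate can be inflated by $\Lambda=1+\nu m$, and by no more, where $m$ is the Rademacher–Menshov constant of the errors. Under an orthogonality condition, the worst probability that JEAIC includes a redundant covariate is $\Pr\{\chi^2_1>8\Lambda/(\Lambda+1)^2\}$. With $T$ visits, the largest $m$ compatible with a given correlation matrix is always at least $\pi^{-2}\log^2T$. This is asymptotically exact for the independence and AR1 structures, while $m$ grows linearly under positive exchangeable correlation. Complete-case weights reduce $\Lambda$ to $1+\nu$ for every $T$, and no selection rule can guarantee a smaller inflation at a given false-inclusion rate.

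**Key words:** Empirical likelihood; Kantorovich inequality; Missing at random; Model selection; Rademacher–Menshov inequality; Weighted generalized estimating equation.

## 1. Introduction

When subjects leave a longitudinal study for reasons that depend on their observed history, marginal regression is usually fitted by WGEE (Robins, Rotnitzky and Zhao, 1995). Each observed residual is divided by the probability that it was observed. The analyst must then choose covariates and a working correlation structure.

Building on Chen and Lazar (2012), Chen et al. (2019) make both choices at once. They stack the equations for the mean, the correlations and the dropout model, insert WGEE estimates into the empirical likelihood ratio, and add a penalty. Their Theorem 2 states that, under conditions given in a supplement, the inserted estimates are asymptotically equivalent to maximum empirical likelihood estimates.

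Chen, Wang, Wu and Li (2022) later proved that a BIC penalty is consistent for fixed effects without this equivalence. They also showed that the plug-in statistic has a weighted chi-square limit; see also Hjort, McKeague and Van Keilegom (2009). These results do not say how large the weights can be, how weak an effect can be detected, or how much another criterion could gain.

The choice of inverse probability weights is a related issue. Robins and Rotnitzky (1995) characterized the efficient estimator at a given law. Simulations by Preisser, Lohman and Rathouz (2002) favored visit-level over subject-level weights. In off-policy evaluation, Liu, Bacon and Brunskill (2020) gave two-step examples in which stepwise weights are worse than a single weight per trajectory. We know of no earlier sharp bound on this loss.

In this paper we answer these questions for two nested linear mean models, under a lower bound on the probability of completing the study. The main observation is that dropout at random can occur at the visit where the sum of the remaining residuals is largest. The worst case is therefore the best constant in a maximal inequality. For uncorrelated errors this is the inequality of Rademacher (1922) and Menshov (1923), and we prove that no other correlation matrix has a smaller constant. The uncorrelated worst case is attained, to leading order, by stationary errors and a dropout model that is logistic in the previous outcome. We then determine how much of the loss can be removed.

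Section 2 gives the setting and the results, Section 3 evaluates the bounds numerically, and Section 4 discusses their scope. All proofs are in the Supporting Information.

## 2. Methodology

### 2.1 Notation

Subjects $i=1,\dots,n$ are independent and identically distributed, with $T\ge3$ scheduled visits and
$$Y_i=X_i\beta+z_i\alpha+\epsilon_i .$$
The matrix $X_i$ contains an intercept, $z_i$ is one further column, and $D_i=(X_i,z_i)$. The candidate mean models are $M_0$, in which $\alpha=0$, and $M_1$, in which $\alpha$ is free. We often omit $i$. Limits in $n$ are taken with $T$ fixed, and statements about large $T$ refer to these limits.

**Condition 1.** $D$ is bounded and independent of $\epsilon$. The law $P$ of $\epsilon$ has a density, mean zero, finite eighth moments, and a stationary covariance matrix $C$ with unit diagonal. Also $E(D'C^{-1}D)=I$.

The last requirement is only a normalization, obtained by orthogonalizing $z$ against $X$ and rescaling. It gives the complete-data GEE estimator of $\alpha$ asymptotic variance one.

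Let $R_j$ indicate that visit $j$ is observed. Dropout is monotone and $R_1=1$. Let $\lambda_j$ be the probability that $R_j=1$, given $R_{j-1}=1$ and the complete data. Put $\omega_1=1$ and $\omega_j=\lambda_2\cdots\lambda_j$.

**Condition 2.** $\operatorname{logit}\lambda_j=H_j'\theta$, with nonsingular information. The predictor $H_j$ is a bounded function of $D$, auxiliary baseline variables and $Y_1,\dots,Y_{j-1}$, and is continuous in these outcomes. For all $\alpha$ near zero, $\omega_T\ge1/(1+\nu)$, where $\nu>0$ is given.

Thus the data are missing at random (MAR). We call the mechanism MCAR if $H_j$ depends on $D$ alone. When $\alpha$ varies, the joint law of $D$, $\epsilon$ and the auxiliary variables stays fixed.

### 2.2 WGEE

Put $w_j=R_j/\omega_j$, $W=\operatorname{diag}(w_1,\dots,w_T)$ and $e=Y-X\beta-z\alpha$. For a working correlation matrix $C(\rho)$ with lag correlations $\rho_l$, the full estimating function of Chen et al. (2019) is
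$$G=\begin{pmatrix}g^X\\ g^z\\ g^U\\ s\end{pmatrix}
=\begin{pmatrix}X'C(\rho)^{-1}We\\ z'C(\rho)^{-1}We\\ \{U_l-(T-l-p/n)\rho_l\phi\}_{l=1}^{T-1}\\ \sum_{j\ge2}R_{j-1}(R_j-\lambda_j)H_j\end{pmatrix},
\qquad U_l=\sum_{j=1}^{T-l}w_{j+l}e_je_{j+l}.$$
Here $p$ is the number of mean parameters and $\phi$ is the dispersion. We call $(g^X,g^z)$ the mean block. The estimate of $\theta$ solves the equation for $s$. WGEE solves the equations for $g^X$ under $M_0$, and those for the whole mean block under $M_1$.

**Condition 3.** The candidate correlation structures are taken from independence, exchangeable, AR1 and stationary, and at least one contains $C$. Correlations, and $\phi$ if unknown, are estimated by the usual weighted moments. Working matrices are confined to a compact set of positive definite matrices, by a truncation that is inactive near $C$.

### 2.3 Model selection criteria

#### 2.3.1 Overview of JEAIC and JEBIC

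For a mean model $M$ and a correlation structure $c$, insert the estimates into $G_i$ and set
$$\ell(M,c)=2\sup_{\gamma}\sum_i\log(1+\gamma'G_i).$$
The selected pair minimizes $\ell(M,c)$ plus $q$ times its number of parameters. JEAIC has $q=2$ and JEBIC has $q=\log n$.

Three numbers describe the choice of mean model. They are computed at the true parameters, with $\alpha=0$:

- $\sigma^2$ is the residual variance of $g^z$ after linear regression on $s$.
- $t_*$ is its residual variance after linear regression on all other coordinates of $G$.
- $\kappa=\sigma^2/t_*\ge1$.

Some statements need an orthogonality condition.

**Condition O.** The residual of $g^z$ on $(g^X,s)$ is uncorrelated with $g^U$.

This holds if the law of $(D,\epsilon,H,R)$ is invariant under $\epsilon\mapsto-\epsilon$. It also holds in the randomized designs used for our lower bounds. Below, $Z$ is standard normal.

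**Proposition 1.** *Assume Conditions 1–3.*

1. *If $\alpha^2=t\log n/n$, the probability that JEBIC selects $M_1$ tends to one for $t>t_*$ and to zero for $t<t_*$.*
2. *Under Condition O, if $\alpha^2=t/n$ and $q>0$ is fixed, the probability of selecting $M_1$ tends to $\Pr\{(Z+\sqrt t/\sigma)^2>q/\kappa\}$.*
3. *Under Condition O, fit $M_0$ with a true correlation structure when $\alpha=0$ and $\phi$ is known. For some linear combination of $\beta$, WGEE has at least $\kappa$ times the asymptotic variance of maximum empirical likelihood.*

All three numbers equal one for complete Gaussian data. Hence $t_*$ is, to first order, the factor by which JEBIC needs more subjects. The number $\sigma^2$ is the corresponding factor at a given false-inclusion rate, which no choice of penalty changes. The number $\kappa$ measures the failure of the plug-in equivalence.

#### 2.3.2 Worst-case properties of the plug-in criteria

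For $a\in\mathbb R^T$, let $S_j(a)=\sum_{k\ge j}a_k\epsilon_k$. Define
$$m(P)=\max_{a'Ca=1}E\max_{2\le j\le T}S_j(a)^2,\qquad m_0(C)=\max_{a'Ca=1}\ \max_{2\le j\le T}E\,S_j(a)^2 .$$
We call $m(P)$ the Rademacher–Menshov constant of $P$. Write $K(x)=(x+1)^2/(4x)$.

**Theorem 1.** *Fix $P$ and $\nu$, and let $\Lambda=1+\nu m(P)$. Take suprema over all designs and dropout mechanisms satisfying Conditions 1–3.*

1. *$\sup t_*=\sup\sigma^2=\Lambda$.*
2. *Subject also to Condition O, $\sup\kappa=K(\Lambda)$. The worst limiting probability that JEAIC includes a redundant $z$ is therefore $\Pr\{\chi_1^2>2/K(\Lambda)\}$.*
3. *The suprema in (1) are approached by two-arm randomized designs satisfying Condition O. In these designs, the WGEE estimator of $\alpha$ has asymptotic variance at least $\Lambda-o(1)$ for every working correlation matrix.*
4. *If only MCAR mechanisms are allowed, (1)–(3) hold with $m_0(C)$ in place of $m(P)$.*

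Passing from MCAR to MAR thus moves the maximum over visits inside the expectation. Part (3) shows that better selection of the working correlation cannot remove the loss.

To see how large $\Lambda$ can be, let $\bar m(C)$ be the supremum of $m(P)$ over laws with mean zero and covariance $C$. Requiring a density and eighth moments does not change this supremum.

**Theorem 2.**

1. *For every positive definite $T\times T$ correlation matrix $C$,*
$$\bar m(C)\ \ge\ \bar m(I)\ \ge\ \pi^{-2}\log^2T .$$
2. *For the AR1 matrix with parameter $\rho$, including $\rho=0$,*
$$\bar m(C)^{1/2}\le\pi^{-1}\log T+4/3+|\rho|(1-\rho^2)^{-1/2}.$$
3. *For the exchangeable matrix with fixed $0<\rho<1$,*
$$m_0(C)=1+\frac{\rho^2\lfloor T^2/4\rfloor}{(1-\rho)\{1+(T-1)\rho\}},\qquad m(P)\sim\frac{\rho T}{4(1-\rho)}\quad(T\to\infty),$$
*uniformly over all $P$ with covariance $C$.*

The estimates for $\bar m(I)$ use known facts about the triangular summation matrix, credited in Appendix C. The comparison $\bar m(C)\ge\bar m(I)$ extends the lower bound to every structure. In particular, fix any $\nu>0$, any constant penalty and any sequence of stationary correlation matrices. Then the worst false-inclusion probability tends to one as $T\to\infty$, and the worst efficiency of the plug-in estimator tends to zero.

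The proof of Theorem 1 uses an auxiliary variable that predicts the worst visit. The next example needs no such variable. Subjects simply tend to leave after an unusually high reading.

**Theorem 3.** *Fix $\nu>0$. For each $T$ there is a model satisfying Conditions 1–3 and O in which:*

- *the errors are strictly stationary and uncorrelated;*
- *$\operatorname{logit}\lambda_j=\theta_0+\theta_1Y_{j-1}$;*
- *$X$ is the intercept, and $z$ is a randomized treatment effect that is constant after baseline;*

*and, as $T\to\infty$,*
$$t_*=\sigma^2\sim\nu\pi^{-2}\log^2T .$$
*With the same errors and dropout, a second design satisfying Condition O has $\kappa\sim\nu(2\pi)^{-2}\log^2T$.*

By Theorems 1 and 2, neither leading constant can be increased for uncorrelated errors under these conditions.

#### 2.3.3 Limits to improvement

**Theorem 4.**

1. *Replace $W$ by the complete-case weight $w_TI$ in the mean block and in WGEE. Under Conditions 1–3, Proposition 1 still holds and $t_*\le\sigma^2\le1+\nu$. Under Condition O for the modified equations, $\kappa\le K(1+\nu)$.*
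2. *For every $C$ there is a Gaussian MCAR model satisfying Conditions 1–3 and O with the following property. Suppose that a selection rule has limiting false-inclusion probability at most $\Pr(Z^2>x)$. Then its probability of selecting $M_1$, averaged over $\alpha=\pm(t/n)^{1/2}$, has upper limit at most*
$$\Pr\big[\{Z+\sqrt{t/(1+\nu)}\}^2>x\big].$$

Over error laws with covariance $C$, the worst-case sample size can therefore be reduced by exactly the factor $\{1+\nu\bar m(C)\}/(1+\nu)$.

Complete-case weights waste information when dropout is benign, so it is natural to ask whether one linear estimating function can do well in both situations. For $a'Ca=1$, consider the augmented functions of Robins and Rotnitzky (1995),
$$g=a'W\epsilon+\sum_{j=2}^T(w_j-w_{j-1})\,h_j(\epsilon_1,\dots,\epsilon_{j-1}),\tag{1}$$
with true weights and fixed linear forms $h_j$. This class contains both $a'W\epsilon$ and $w_Ta'\epsilon$.

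Call $g$ *$\delta$-efficient* if, under every MCAR mechanism in Condition 2, its variance is within $\nu\delta$ of the smallest in the class. Define $F(\delta)$ by
$$1+\nu F(\delta)=\sup_{a'Ca=1}\ \inf_{g\ \delta\text{-efficient}}\ \sup\operatorname{var}(g),$$
where the inner supremum is over error laws with covariance $C$ and MAR mechanisms satisfying Conditions 1 and 2.

**Theorem 5.** *For every $C$ and $0\le\delta\le1$,*
$$\big|F(\delta)^{1/2}-\pi^{-1}\log\min(T,1/\delta)\big|\le2 .$$

Linear augmentation can thus remove the linear growth in Theorem 2(3). It cannot remove the factor $\log^2T$ while remaining best in its class under MCAR. The upper bound comes from a simple rule: decorrelate the residuals sequentially, divide the visits into about $1/\delta$ groups, and give each group the weight of its last visit.

## 3. Numerical illustration

Table 1 evaluates Theorem 1(4) for exchangeable errors when at most 30% of subjects drop out, so that $\nu=3/7$. The entries come from the formulas above. They are approached with Gaussian errors and MCAR dropout at mid-study.

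**Table 1.** *Worst-case behavior under MCAR. The usual AIC false-inclusion probability is 0.157, and the unavoidable sample-size factor is $1+\nu=1.43$.*

| $T$ | $\rho$ | Sample-size factor $\Lambda$ | $K(\Lambda)$ | JEAIC false inclusion |
|---|---|---|---|---|
| 3 | 0.5 | 1.64 | 1.06 | 0.17 |
| 10 | 0.5 | 2.40 | 1.20 | 0.20 |
| 10 | 0.8 | 5.61 | 1.95 | 0.31 |
| 20 | 0.8 | 9.89 | 3.00 | 0.41 |

The first row has the number of visits and the correlation of the first simulation in Chen et al. (2019), and the loss there is small. In the last row, the criteria can need almost seven times as many subjects as their complete-case versions.

## 4. Discussion

Correct specification of the mean, correlation and dropout models does not make WGEE equivalent to maximum empirical likelihood. Some further condition is needed, and without one the discrepancy is unbounded in the number of visits. This agrees with the consistency theorem of Chen et al. (2022), which concerns fixed effects and a diverging penalty.

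The two growth rates have different sources. Linear growth under exchangeable correlation occurs for every error law, even under MCAR. Logarithmic growth for uncorrelated errors requires both MAR and nonlinear dependence, since Doob's inequality gives $m(P)\le4$ for independent errors.

Condition O cannot be dropped from the upper bound on $\kappa$, as shown at the end of Appendix B. We have not treated nonlinear links, upper bounds for longer lists of mean models, or $T$ growing with $n$. Theorem 5 does not restrict augmentations learned from the data.

## Supporting Information

Let $Q_j$ be the coordinate projection onto visits $j,\dots,T$, so that $S_j(a)=a'Q_j\epsilon$. Let $\mathbf e_j$ be the $j$th coordinate vector. Bars on estimating functions denote sample means, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

### Appendix A. Proof of Proposition 1

Let $\alpha=O\{(\log n/n)^{1/2}\}$. Near the true mean and dropout parameters, $G$ and its first two parameter derivatives are bounded by a constant times $1+|\epsilon|^2$. By dominated convergence, their first two moments tend to those at $\alpha=0$. The Lindeberg condition holds, and $\max_i|G_i|=o_p(n^{1/4})$. The terms $p/n$ are negligible throughout.

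*Moments.* Given the complete data, $w_j$ has mean one and $s$ has mean zero. Differentiating these identities in $\theta$ gives $E(\partial G/\partial\theta')=-E(Gs')$.

At working matrix $C$, the expected derivative of the mean block is $-I$ in $(\beta,\alpha)$ and zero in $\rho$. The expected derivatives of $U_l$ and of the weighted mean square in $(\beta,\alpha)$ are zero, because $E(\epsilon\mid D)=0$.

The matrix $V=\operatorname{var}(G)$ is nonsingular. Indeed, suppose that a linear combination of $G$ vanishes. Its conditional mean given the complete data is a polynomial in $\epsilon$, which must vanish because $P$ has a density. The quadratic terms force the coefficients of $g^U$ to be zero, and the linear terms do the same for the mean block. Finally, $\operatorname{var}(s)$ is nonsingular.

*Estimates.* The logistic estimate of $\theta$ is root-$n$ consistent. WGEE is linear in the mean parameters, so its error under either mean model is $O_p(n^{-1/2}+|\alpha|)$, uniformly over the allowed working matrices.

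By the zero expected derivatives, estimating the mean changes $\bar U_l$ and $\hat\phi$ by only $O_p(\log n/n)$. For a structure containing $C$, the fitted $\bar g^U$ is therefore $O_p(n^{-1/2})$, and its values under $M_0$ and $M_1$ differ by $o_p(n^{-1/2})$.

For any other structure, the fitted $\bar g^U$ stays away from zero. Take $\gamma=n^{-1/4}\bar G/|\bar G|$ and use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. This shows that $\ell$ is at least a positive multiple of $n^{3/4}$, with probability tending to one. Such structures will not be selected.

*Expansion.* Fix a structure $c$ containing $C$. The fitted $\bar g^X$ and $\bar s$ vanish under both mean models, and the fitted $\bar g^z$ vanishes under $M_1$. Let $g^{z\perp}$ be the residual of $g^z$ on $s$, at the true parameters. Under $M_0$, Taylor expansion shows that the fitted $\bar g^z$ equals
$$x_n+o_p(n^{-1/2}),\qquad x_n=\alpha+\bar g^{z\perp},\qquad n^{1/2}\bar g^{z\perp}\to N(0,\sigma^2).$$

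For fixed $B$, on the ball $|\gamma|\le B|\bar G|$, the concave objective defining $\ell$ equals $2n\gamma'\bar G-n\gamma'V\gamma\{1+o_p(1)\}$. It is negative on the boundary when $B$ is large. Hence
$$\ell=n\bar G'V^{-1}\bar G\,\{1+o_p(1)\}.$$
Since $(V^{-1})_{zz}=1/t_*$, in part (1) we obtain
$$\ell(M_0,c)-\ell(M_1,c)=(t/t_*)\log n+o_p(\log n).$$

The $z$-row of $V^{-1}$ is proportional to the coefficients of the residual of $g^z$ on all other coordinates. Under Condition O, its entries at $g^U$ vanish. In part (2) we therefore obtain
$$\ell(M_0,c)-\ell(M_1,c)=nx_n^2/t_*+o_p(1).$$
Neither leading term depends on $c$. Comparing them with the penalty proves (1) and (2).

*Part (3).* Let $\Omega$ be the covariance of the mean block after regression on $s$. The asymptotic covariance of the WGEE estimator is $\Omega_{XX}$.

By Qin and Lawless (1994), the consistent maximum empirical likelihood estimator has the smallest asymptotic covariance obtainable from linear combinations of $G$. The combination $g^{X\perp}-\Omega_{Xz}g^{z\perp}/\Omega_{zz}$ has expected derivative $-I$ in $\beta$ and zero in $(\rho,\theta)$. Its covariance is $\Omega_{XX}-\Omega_{Xz}\Omega_{zX}/\Omega_{zz}$. The largest ratio of the two quadratic forms is
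$$\big(1-\Omega_{zX}\Omega_{XX}^{-1}\Omega_{Xz}/\Omega_{zz}\big)^{-1}=\Omega_{zz}(\Omega^{-1})_{zz}.$$
Under Condition O, $t_*=1/(\Omega^{-1})_{zz}$, so this ratio is $\kappa$. ∎

### Appendix B. Proof of Theorem 1

*Upper bounds.* We use the standard martingale decomposition of inverse probability weights. Given the complete data, $(w_j)$ is a martingale with $w_1=1$ and second moments $1/\omega_j$. Its increments have variances
$$d_j=\omega_j^{-1}-\omega_{j-1}^{-1}\ge0,\qquad \sum_{j\ge2}d_j\le\nu .$$
Summation by parts gives $a'W\epsilon=a'\epsilon+\sum_{j\ge2}(w_j-w_{j-1})S_j(a)$. Hence
$$\operatorname{var}(a'W\epsilon)=a'Ca+E\sum_{j\ge2}d_jS_j(a)^2\le\Lambda\,a'Ca.\tag{2}$$
Applying (2) conditionally on $D$, with $a=C^{-1}Dv$, gives $v'\Omega v\le\Lambda|v|^2$. Under MCAR the $d_j$ are functions of $D$, so $m_0(C)$ can replace $m(P)$.

After regression on $s$, the mean block still has conditional mean $D'C^{-1}\epsilon$ given the complete data. Thus $I\preceq\Omega\preceq\Lambda I$, and $t_*\le\sigma^2\le\Lambda$.

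Kantorovich's inequality states that $(v'\Omega v)(v'\Omega^{-1}v)\le K(\Lambda)$ for every such matrix and every unit vector $v$. Under Condition O, it gives $\kappa\le K(\Lambda)$.

*Two designs.* Suppose that $a'Ca=1$ and $a'C\mathbf e_1=0$. Take $\beta=0$. Let $\xi$ be a uniform random sign indicating treatment, independent of the errors and of dropout when $\alpha=0$. Put $\psi=\operatorname{var}(a'W\epsilon)$.

In Design I, $X$ is the normalized intercept and $z=\xi Ca$. Then $g^z=\xi a'W\epsilon$ is uncorrelated with every other coordinate of $G$. Condition O holds and
$$t_*=\sigma^2=\psi.\tag{3}$$

In Design II, $X$ has the additional column $\xi C(a+\mathbf e_1)/\sqrt2$, and $z=\xi C(a-\mathbf e_1)/\sqrt2$. The two corresponding coordinates of $G$ are $\xi(a'W\epsilon\pm\epsilon_1)/\sqrt2$. They are uncorrelated with all the others, so Condition O holds. Since $E(\epsilon_1a'W\epsilon)=a'C\mathbf e_1=0$, each has variance $(\psi+1)/2$ and their covariance is $(\psi-1)/2$. Therefore
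$$\kappa=K(\psi).\tag{4}$$
Both designs satisfy $E(D'C^{-1}D)=I$.

*The worst mechanism.* Let $a$ attain $m(P)$. The sums $S_j(a)$ with $j\ge2$ do not involve $a_1$. Hence $a_1$ must minimize $a'Ca$ given the other coordinates, which means $a'C\mathbf e_1=0$.

Let $\tau$ be the first $j\ge2$ that maximizes $S_j(a)^2$, and take $\tau$ as the auxiliary variable. Put $H_j=(1\{\tau=j\},1\{\tau\ne j\})'$. For small $\eta>0$, choose $\theta$ so that
$$\lambda_j=1-\eta\quad(j\ne\tau),\qquad\lambda_\tau=(1+\nu)^{-1}(1-\eta)^{2-T}.$$
Condition 2 holds with $\omega_T=1/(1+\nu)$. As $\eta\to0$, we have $d_j\to\nu1\{j=\tau\}$, and so
$$\Psi_\eta=\operatorname{var}(W\epsilon)\to\Psi=C+\nu E(Q_\tau\epsilon\epsilon'Q_\tau),\qquad\psi\to a'\Psi a=\Lambda .$$
Together with (3) and (4), this proves parts (1) and (2).

Since $\Psi\preceq\Lambda C$ and $a'\Psi a=\Lambda a'Ca$, we have $\Psi a=\Lambda Ca$. In Design I with any working matrix $C_w$, put $v=C_w^{-1}Ca$. By Cauchy–Schwarz, the asymptotic variance of the estimator of $\alpha$ satisfies
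$$\frac{v'\Psi_\eta v}{(v'Ca)^2}\ge\frac1{a'C\Psi_\eta^{-1}Ca}\longrightarrow\Lambda .$$
This proves part (3). For part (4), use the same construction with a pair $(a,\tau)$ attaining $m_0(C)$, so that $\tau$ is constant. ∎

*Condition O is needed in part (2).* Let $T=3$, let $\epsilon_1$ and $\epsilon_3$ be independent uniform signs, and put $\epsilon_2=\epsilon_1\epsilon_3$. Then $C=I$. Let $X$ be the intercept, and let $z$ be the centered and normalized indicator of visit 2.

The variable $w_2\epsilon_2-w_3\epsilon_1\epsilon_3$ is a linear combination of $G$ with a fixed nonzero coefficient on $g^z$. Add small independent noise to the errors and rescale them to meet Condition 1. As the noise and the dropout probability at visit 3 tend to zero, the variance of this combination tends to zero. Thus $t_*\to0$ while $\sigma^2\ge1$, and $\kappa\to\infty$.

### Appendix C. Proof of Theorem 2

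Every mean-zero vector with covariance $C$ is an $L^2$ limit of bounded mean-zero vectors with densities and covariance $C$. To construct them, truncate, center, add small uniform noise, and apply a linear map tending to the identity. Since $\|\max_j|S_j(a)|\|_2$ is continuous under this convergence, the regularity requirements do not affect $\bar m(C)$.

The link between maximal inequalities and triangular matrices goes back to Kwapień and Pełczyński (1970), and the constant $1/\pi$ appears in Mathias (1993). The next lemma uses the square-root factorization in Fichtenberger, Henzinger and Upadhyay (2023) and the singular-value argument in Matoušek, Nikolov and Talwar (2020). We allow a perturbation for use in Theorem 5.

**Lemma 1.**

(a) *If $y_1,\dots,y_N$ are orthogonal and $\sum_kEy_k^2\le1$, then*
$$\Big\|\max_j\Big|\sum_{k\ge j}y_k\Big|\Big\|_2\le1+(1+\log N)/\pi.$$

(b) *Let $N=T-1$ and $b=(0,1,\dots,1)'/\sqrt N$. Suppose that $|c_j-Q_jb|^2\le\delta$ for $2\le j\le T$. For each $1\le k\le N$, some mean-zero $\zeta$ with covariance $I$ satisfies*
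$$\big\|\max_j|c_j'\zeta|\big\|_2\ge\pi^{-1}\log(2k+1)-\sqrt{k\delta}.$$

*Proof.* Let $A$ be the $N\times N$ upper triangular matrix of ones.

(a) The coefficients of $(1-x)^{-1/2}$ are $f_k=4^{-k}\binom{2k}{k}$, and $f_k^2\le1/(\pi k)$ for $k\ge1$. The upper triangular Toeplitz matrix $B$ with these entries satisfies $B^2=A$. Its rows and columns have squared length at most
$$r=\sum_{k<N}f_k^2\le1+(1+\log N)/\pi.$$
Therefore $E\max_j(Ay)_j^2\le rE|By|^2\le r^2$.

(b) Let $\mathbf c$ be the $N\times T$ matrix with rows $c_j'$, and let $\|\mathbf c\|_*$ be the sum of its singular values. The singular value decomposition gives orthonormal vectors $o_2,\dots,o_T$ with $\sum_jc_j'o_j=\|\mathbf c\|_*$.

Set $\zeta=\pm\sqrt N\,o_J+\zeta^\perp$. Here the sign and the index $J$ are uniform, $\zeta^\perp$ is standard normal on the orthogonal complement of the $o_j$, and all three are independent. Then $\zeta$ has covariance $I$, and
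$$E(c_J'\zeta)^2\ge\sum_j(c_j'o_j)^2\ge\|\mathbf c\|_*^2/N .$$

The $i$th singular value of $A$ is
$$\Big\{2\sin\frac{(2i-1)\pi}{4N+2}\Big\}^{-1}\ge\frac{2N}{(2i-1)\pi}.$$
The $k$ largest therefore sum to at least $N\pi^{-1}\log(2k+1)$. The matrix $\mathbf c-(0,A)/\sqrt N$ has Frobenius norm at most $\sqrt{N\delta}$, so its $k$ largest singular values sum to at most $\sqrt{kN\delta}$. The sum of the $k$ largest singular values is a norm, and the triangle inequality finishes the proof. ∎

Taking $\delta=0$ and $k=N$ in Lemma 1 gives
$$\pi^{-1}\log T\le\bar m(I)^{1/2}\le\pi^{-1}\log T+4/3.\tag{5}$$

*Part (1).* Write $C=LL'$ with $L$ lower triangular. Take any unit vector $b$ and any mean-zero $\zeta$ with covariance $I$. For a diagonal matrix of signs $\Delta$, put
$$\epsilon^\Delta=L\Delta\zeta,\qquad a^\Delta=(L')^{-1}\Delta b .$$
Then $\epsilon^\Delta$ has covariance $C$ and $(a^\Delta)'Ca^\Delta=1$. The corresponding tail sums are
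$$S_j^\Delta=b'\Delta L^{-1}Q_jL\Delta\zeta .$$

The matrix $L^{-1}Q_jL$ is triangular with the same diagonal as $Q_j$. Averaging over all $\Delta$ removes its off-diagonal entries. Thus the average of $S_j^\Delta$ is $b'Q_j\zeta$, simultaneously for all $j$. By convexity, some $\Delta$ satisfies
$$E\max_j(S_j^\Delta)^2\ge E\max_j(b'Q_j\zeta)^2 .$$
Hence $\bar m(C)\ge\bar m(I)$, and (5) completes this part.

*Part (2).* Put $\zeta=L^{-1}\epsilon$ and $b=L'a$, so that $|b|=1$. For $j\ge2$,
$$\epsilon_j=\rho\epsilon_{j-1}+(1-\rho^2)^{1/2}\zeta_j,\qquad b_j=(1-\rho^2)^{1/2}\sum_{k\ge j}\rho^{k-j}a_k .$$
It follows that
$$S_j(a)=b'Q_j\zeta+\rho(1-\rho^2)^{-1/2}b_j\epsilon_{j-1}.$$
Now apply (5) to the first term, and use $E\max_jb_j^2\epsilon_{j-1}^2\le\sum_jb_j^2\le1$ for the second.

*Part (3).* Fix the last $T-l$ coordinates of $a$ and minimize $a'Ca$ over the first $l$. This shows that $\max_{a'Ca=1}ES_{l+1}(a)^2=1/(1-r_l^2)$, where $r_l$ is the largest canonical correlation between the first $l$ errors and the rest.

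For the exchangeable matrix, $r_l$ is the correlation between the two block sums:
$$r_l^2=\frac{\rho^2l(T-l)}{(1-\rho+l\rho)\{1-\rho+(T-l)\rho\}}.$$
The denominator exceeds the numerator by $(1-\rho)\{1+(T-1)\rho\}$. Maximizing over $l$ gives the formula for $m_0(C)$.

Next put $\zeta=C^{-1/2}\epsilon$. Then $\epsilon=(1-\rho)^{1/2}\zeta+y\mathbf 1$ for a scalar random variable $y$, so
$$S_j(a)=(1-\rho)^{1/2}a'Q_j\zeta+y\,a'Q_j\mathbf 1 .$$
Since $(1-\rho)|a|^2\le1$, the maximum absolute value of the first term has $L^2$ norm at most $\bar m(I)^{1/2}$. The absolute value of the second term is maximized at a nonrandom $j$. At that $j$, the triangle inequality bounds its norm by $m_0(C)^{1/2}+1$. Hence
$$m_0(C)^{1/2}\le m(P)^{1/2}\le m_0(C)^{1/2}+1+\bar m(I)^{1/2},$$
and (5) gives the stated equivalent. ∎

### Appendix D. Proof of Theorem 3

We use a periodic form of the Hilbert kernel that underlies the classical examples of Menshov type. Define
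$$u_k=\frac{1}{\sqrt T\,\sin\{\pi(k+1/2)/T\}},\qquad u_{k+T}=-u_k .$$
Let $J$ be uniform modulo $2T$, and set $\epsilon_j=u_{j+J}$. This sequence is strictly stationary with mean zero.

The identity $\sum_{k=0}^{T-1}\csc^2\{\pi(k+1/2)/T\}=T^2$ gives unit variance. Summing $\csc x\csc y=(\cot x-\cot y)/\sin(y-x)$ over a period gives zero correlation at lags $1,\dots,T-1$.

The largest value of $u_k$ is $u_0$. It occurs exactly when $k\equiv0$ or $k\equiv T-1$ modulo $2T$, and hence at most once among visits $1,\dots,T-1$.

Consider first an ideal mechanism. A subject leaves with probability $\nu/(1+\nu)$ immediately after a reading equal to $u_0$, and otherwise stays. Take $a=(0,1,\dots,1)'/\sqrt{T-1}$.

For each $1\le l\le T-1$, the reading $u_0$ occurs at visit $T-l$ with probability $1/T$, and these events are disjoint. The remaining errors are then either $u_1,\dots,u_l$ or $-u_0,\dots,-u_{l-1}$. Since $u_k\ge\sqrt T/\{\pi(k+1/2)\}$ for $0\le k<T$, in both cases
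$$|S_{T-l+1}(a)|\ge\frac1\pi\sum_{k=1}^l\frac1{k+1/2}\ge\frac1\pi\log(1+2l/3).$$
The identity in (2) now gives
$$\psi\ge1+\frac{\nu}{\pi^2T}\sum_{l=1}^{T-1}\log^2(1+2l/3)\sim\frac{\nu\log^2T}{\pi^2}.$$

For each $T$, we approximate the ideal model in three steps, with $\beta=0$.

1. Fix the retention probability after the reading $u_0$ slightly above $1/(1+\nu)$.
2. Keeping that probability fixed, take $\theta_1$ so negative that retention after every other possible reading is close to one and $\omega_T>1/(1+\nu)$.
3. Replace $\epsilon$ by $(1-\eta^2)^{1/2}\epsilon+\eta\epsilon^\circ$, where $\eta$ is small and $\epsilon^\circ$ is an independent vector of independent centered uniform variables with unit variance.

The errors remain bounded, stationary and uncorrelated, and now have a density. The strict bound on $\omega_T$ persists for small $\eta$ and $\alpha$. Thus Conditions 1 and 2 hold, and $\psi$ can be made arbitrarily close to its ideal value.

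Inequalities (2) and (5) give the matching upper bound on $\psi$. Applying (3) and (4) completes the proof. ∎

### Appendix E. Proofs of Theorems 4 and 5

*Theorem 4(1).* The weight $w_T$ is bounded and has conditional mean one, so Appendix A applies unchanged. Conditionally on $D$,
$$\operatorname{var}(w_Ta'\epsilon)=E\{(a'\epsilon)^2/\omega_T\}\le(1+\nu)a'Ca .$$
The upper-bound argument of Appendix B therefore applies with $1+\nu$ in place of $\Lambda$.

*Theorem 4(2).* Take Gaussian errors and constant dropout hazards with $\omega_T=1/(1+\nu)$. Let $X$ be the intercept, and let $z=\xi\mathbf e_T/\{(C^{-1})_{TT}\}^{1/2}$ for an independent uniform sign $\xi$. Condition O holds as in Design I. We may suppose that the rule knows every parameter except $\alpha$.

Only the conditional law of $Y_T$ given the earlier outcomes depends on $\alpha$. Each completer therefore supplies one $N(\alpha,1)$ observation, and the other subjects supply none.

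Put $\mu^2=t/(1+\nu)$. Under $\alpha=0$, the likelihood ratio of the equal mixture of the two alternatives converges in law to $e^{-\mu^2/2}\cosh(\mu Z)$. This limit has mean one, so the ratios are uniformly integrable. It is also increasing in $|Z|$. By the Neyman–Pearson lemma, the limiting average power is at most $\Pr\{(Z+\mu)^2>x\}$. ∎

*Theorem 5.* Put $\zeta=L^{-1}\epsilon$ and $b=L'a$, with $L$ as in Appendix C. Linear forms in $\epsilon_1,\dots,\epsilon_{j-1}$ are exactly the linear forms in $\zeta_1,\dots,\zeta_{j-1}$. The class (1) therefore consists of the functions
$$g=b'\zeta+\sum_{j\ge2}(w_j-w_{j-1})c_j'\zeta,$$
where $c_{jk}=b_k$ for $k\ge j$ and the other entries are arbitrary. As in (2),
$$\operatorname{var}(g)=1+E\sum_jd_j(c_j'\zeta)^2 .$$

Under MCAR this equals $1+\sum_jE(d_j)|c_j|^2$, which is minimized by $c_j=Q_jb$. The total $\nu$ can be placed almost entirely on any one visit. Hence $g$ is $\delta$-efficient exactly when $\max_j|c_j-Q_jb|^2\le\delta$.

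Under MAR, use the mechanism of Appendix B with $\tau$ maximizing $(c_j'\zeta)^2$. It shows that the supremum of the variance is
$$1+\nu\sup_\zeta E\max_j(c_j'\zeta)^2,$$
where $\zeta$ ranges over mean-zero vectors with covariance $I$.

For the lower bound, apply Lemma 1(b) with $k=\min(T-1,\lfloor1/\delta\rfloor)$. Then $k\delta\le1$ and $2k+1\ge\min(T,1/\delta)$, so
$$F(\delta)^{1/2}\ge\pi^{-1}\log\min(T,1/\delta)-1 .$$

For the upper bound, take any unit vector $b$. Group the visits $j\ge2$ by the value of $\lfloor\delta^{-1}\sum_{k<j}b_k^2\rfloor$, using singletons if $\delta=0$. The groups are intervals, and there are at most $2\min(T,1/\delta)$ of them.

Let $f(j)$ be the first visit in the group of $j$, and set $c_j=Q_{f(j)}b$. Then $|c_j-Q_jb|^2\le\delta$, and the resulting $g$ weights each $b_k\zeta_k$ by the weight of the last visit in its group. The variables $c_j'\zeta$ are tail sums of the orthogonal group totals. Lemma 1(a) gives
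$$F(\delta)^{1/2}\le1+\pi^{-1}\{1+\log2+\log\min(T,1/\delta)\}\le\pi^{-1}\log\min(T,1/\delta)+2 .\qquad∎$$
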